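# The Optimal Rate of Super-Sampling for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel herding was proposed as a way to turn a long run of samples into a short sequence of "super-samples" with error $\mathcal O(1/T)$. We determine, for every bounded kernel, the best worst-case error of super-samples extracted from a stream. Up to universal constants it is $\Gamma_T/T$, where $\Gamma_T$ is built from the square roots of the kernel's eigenvalues. A single online algorithm attains this rate at all times, without knowing the target, the spectrum or the horizon. The matching lower bound holds even for rules that see the whole stream in advance. In particular, the rate $\mathcal O(1/T)$ is attainable exactly when the square roots of the eigenvalues have uniformly bounded sums. On iid input, the algorithm also attains the best bound that the eigenvalues of the target can guarantee for any equal-weight quadrature rule.

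## 1 INTRODUCTION

Chen, Welling and Smola [2010] proposed kernel herding as a source of equally weighted points whose first $T$ terms integrate every function in a reproducing kernel Hilbert space with error $\mathcal O(1/T)$. Their main application was to compress the output of an MCMC run into a sequence that can be cut off at any length. Their proof assumes that the mean embedding lies in the interior of the marginal polytope. This fails for the usual infinite-dimensional kernels [Bach et al., 2012], and the conclusion can fail too [Grünewälder, 2022]. That leaves a basic question: for a given kernel, how accurate can such a compressed sequence be?

The main progress has come from discrepancy theory. Kernel thinning [Dwivedi and Mackey, 2022, 2024] repeatedly keeps one point from each consecutive pair, using a variant of the self-balancing walk of Alweiss et al. [2021]. It beats Monte Carlo for many kernels, and Carrell et al. [2025] bound its error by an approximate rank of the kernel matrix. These are upper bounds, and they do not identify the best rate for a general kernel. The general two-sided estimates of discrepancy theory lose logarithmic factors [Matoušek et al., 2020]. Sharp orders are known for particular function classes, most recently for boxes [Wei, 2026, Wengiel, 2026].

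We answer the question for every bounded kernel, in the model where one point is kept from each block of a stream. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the centered kernel in $L^2(q)$, and put

$$\Lambda_T(q)=\sum_{i\le T}\sqrt{\lambda_i}+\Big(T\sum_{i>T}\lambda_i\Big)^{1/2},\qquad \Gamma_T(D)=\sup_q\Lambda_T(q),\tag{1}$$

where $q$ ranges over the finitely supported distributions on a set $D$. Our main result has two parts.

- An online algorithm has error at most $21\,\Gamma_T(D)/T$ at every time $T$, where $D$ is the data seen so far (Proposition 1).
- For every $q$, on a stream drawn from $q$, no rule can keep $t$ times its error below a constant multiple of $\Lambda_T(q)$ for all $t\le T$ (Proposition 4).

The two bounds match with no logarithmic factor and no dependence on a dimension. Section 3 applies them to super-samples for a distribution.

The algorithm builds on the Gaussian fixed point walk of Liu et al. [2022] and on the idea of Aden-Ali [2026] of coupling three such walks. For a *fixed, known* ellipsoid containing the features, that work or Kulkarni et al. [2024] already gives a bound without logarithms. We show that a nearly optimal ellipsoid can be learned online, with a matrix square root like that of AdaGrad [Duchi et al., 2011]. The quantity that controls it is a factorization norm familiar from differential privacy [Edmonds et al., 2020]. The lower bound uses decoupling and symmetrization, in the manner of the cut-norm estimates of Rudelson and Vershynin [2007].

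## 2 SPECTRAL THINNING

Let $k$ be a kernel on $\mathcal X$ with feature map $\phi:\mathcal X\to\mathcal H$, and assume $\|\phi(x)\|\le R$. A distribution $q$ has mean $\mu_q=\mathbb E_q\phi$ and covariance operator $C_q$, whose eigenvalues are the $\lambda_i$ in (1). When distributions without finite support appear, we assume that $\mathcal H$ is separable and $\phi$ is measurable.

For $t\le T$, monotonicity of the eigenvalues gives

$$t\sum_{t<i\le T}\lambda_i\le\Big(\sum_{i\le t}\sqrt{\lambda_i}\Big)\Big(\sum_{t<i\le T}\sqrt{\lambda_i}\Big)\le\frac14\Big(\sum_{i\le T}\sqrt{\lambda_i}\Big)^2 .$$

This also holds for $T=\infty$, and therefore

$$\Lambda_t(q)\le\tfrac32\Lambda_T(q),\qquad \Lambda_t(q)\le\tfrac32\operatorname{tr}C_q^{1/2}.\tag{2}$$

### 2.1 Thinning

The input is a sequence of blocks of points. Block $t$ has $M_t=2^{r_t}$ points, and $m_t$ denotes the average of $\phi$ over it. A *rule* selects one point $x_t$ from each block. It is *online* if it selects $x_t$ before seeing block $t+1$. The input does not depend on the rule's random choices. The error is

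$$\mathcal E_T=\frac{\|W_T\|}{T},\qquad W_T=\sum_{t=1}^T\big(\phi(x_t)-m_t\big).\tag{3}$$

For blocks of equal size, $\mathcal E_T$ is the maximum mean discrepancy between the points kept and the points seen. The vector $W_T$ plays the role of the herding weight.

The core of our rule is a *walk*. It receives vectors $v_1,v_2,\dots$ of norm at most $R$ and assigns a sign $\varepsilon_n$ to each. It maintains a positive operator $A_n$ of finite rank and three vectors $G^1,G^2,G^3$, all initially zero. Inverses are taken on the range of the operator. On receiving $v=v_n$, the walk takes three steps.

1. Let $g_n$ be the least $g\ge0$ such that $v\otimes v\preceq(A_{n-1}+g\,v\otimes v)^{1/2}$. Set
$$A_n=A_{n-1}+g_n\,v\otimes v,\qquad B_n=A_n^{1/2},\qquad \Sigma_n=2R^2B_n(B_n+R^2I)^{-1}.\tag{4}$$

2. Draw independent $\zeta,\zeta'\sim\mathcal N(0,\Sigma_n-\Sigma_{n-1})$. For $i=1,2,3$, add $\cos(2\pi i/3)\,\zeta+\sin(2\pi i/3)\,\zeta'$ to $G^i$.

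3. Compute
$$p_i^\pm=\tfrac13\min\Big\{1,\exp\Big(\mp\langle\Sigma_n^{-1}v,G^i\rangle-\tfrac12\langle\Sigma_n^{-1}v,v\rangle\Big)\Big\}.\tag{5}$$
Draw $\delta_i\in\{-1,0,1\}$ with $\mathbb P(\delta_i=\pm1)=p_i^\pm$, coupled so that $\varepsilon_n:=\delta_1+\delta_2+\delta_3$ equals $\pm1$. Add $\delta_iv$ to $G^i$.

The condition in step 1 is closed and holds at $g=\|v\|^2$, so $g_n$ exists. The functions $\sqrt x$ and $x/(x+R^2)$ are operator monotone, so $\Sigma_n\succeq\Sigma_{n-1}$ and step 2 makes sense. The coupling in step 3 is constructed in Lemma 2.

*Spectral thinning* runs independent walks numbered $1,2,\dots$, which are never restarted. Block $t$ passes through walks $r_t,r_t-1,\dots,1$. Walk $j$ receives $2^j$ points from the block and groups them in consecutive pairs. For each pair $(x,x')$ it processes $v=\frac12(\phi(x)-\phi(x'))$. It passes on $x$ if the sign is $+1$ and $x'$ otherwise. The last survivor is $x_t$.

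All operators act on the span of the vectors seen so far, so the algorithm can be run from their Gram matrix. It needs no kernel means and no optimization over $\mathcal X$.

### 2.2 Rate of Convergence

**Proposition 1** *Fix any input and any $T$, and let $D$ be the set of points in the first $T$ blocks. Spectral thinning satisfies*

$$\big(\mathbb E\,\mathcal E_T^2\big)^{1/2}\le\frac{21\,\Gamma_T(D)}{T}.\tag{6}$$

*With probability at least $1-\delta$ we have $T\mathcal E_T\le21\,\Gamma_T(D)+12R\sqrt{\log(1/\delta)}$. Moreover, for every $f\in\mathcal H$,*

$$\mathbb E\exp\langle f,W_T\rangle\le\exp\big(36R^2\|f\|^2\big).\tag{7}$$

Inequality (7) says that each fixed function has error $\mathcal O(R\|f\|/T)$, whatever the kernel. That much is available from earlier walks. The new content is (6). The proof rests on two lemmas, the first of which is a version of the coupling of Aden-Ali [2026].

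**Lemma 2** *Suppose $0\le p_i^\pm\le\frac13$ and $p_i^++p_i^-\ge\frac13$ for $i=1,2,3$. Then there are random $\delta_i\in\{-1,0,1\}$ with $\mathbb P(\delta_i=\pm1)=p_i^\pm$ whose sum is always $\pm1$.*

**Proof** For each $i$, draw a set of allowed signs $S_i$. It equals $\{+\}$, $\{-\}$ or $\{+,-\}$ with respective probabilities $1-3p_i^-$, $1-3p_i^+$ and $3p_i^++3p_i^--1$. Then $\mathbb P(\pm\in S_i)=3p_i^\pm$. So it suffices, given the sets, to let $\delta_i$ take each allowed sign with probability $\frac13$ and no other sign.

Let $b$ be the number of sets with two elements. Choose a list of $b$ triples of allowed signs, each containing both signs, such that no pair $(i,s)$ occurs more than twice. For $b\le2$ any such triples will do. For $b=3$ take $(-,+,+)$, $(+,-,+)$ and $(+,+,-)$. Give each listed triple probability $\frac16$.

If an allowed pair $(i,s)$ occurs $u$ times in the list, give probability $\frac13-\frac u6$ to the outcome in which $\delta_i=s$ and the other two vanish. The marginals are now correct, and the total probability is $\frac b6+\frac{3+b}3-\frac{3b}6=1$. ■

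For vectors $v_1,\dots,v_n$, define

$$\gamma(v_1,\dots,v_n)=\max_\pi\operatorname{tr}\Big(\sum_s\pi_s\,v_s\otimes v_s\Big)^{1/2},\tag{8}$$

where $\pi$ ranges over probability vectors.

**Lemma 3** *For any fixed sequence of vectors the walk is well defined. After $n$ steps,*

$$\sum_{s\le n}\varepsilon_sv_s=G^1+G^2+G^3,\qquad G^i\sim\mathcal N(0,\Sigma_n)\ \text{ for each } i.$$

*Furthermore $\mathbb E\varepsilon_n=0$, $\Sigma_n\preceq2R^2I$ and $\operatorname{tr}\Sigma_n\le4\gamma(v_1,\dots,v_n)^2$.*

**Proof** Since $v\otimes v\preceq B_n$, the vector $v$ lies in the range of $B_n$ and $\langle B_n^{-1}v,v\rangle\le1$. On that range $\Sigma_n^{-1}=\frac12(B_n^{-1}+R^{-2}I)$, so $\langle\Sigma_n^{-1}v,v\rangle\le1$.

The two exponentials in (5) therefore have product at least $e^{-1}$. Either one of them is at least 1, or both are below 1 and their sum is at least $2e^{-1/2}>1$. In both cases $p_i^++p_i^-\ge\frac13$, so Lemma 2 applies.

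By induction, $G^i$ has law $\mathcal N(0,\Sigma_n)$ after step 2. Step 3, viewed on $G^i$ alone, is a Metropolis step for this law with proposals $\pm v$, and so it preserves the law. The three increments in step 2 sum to zero, and those in step 3 sum to $\varepsilon_nv$. This proves the identity. The symmetry of the Gaussian gives $\mathbb Ep_i^+=\mathbb Ep_i^-$, hence $\mathbb E\varepsilon_n=0$.

From (4) we have $\Sigma_n\preceq2R^2I$ and $\Sigma_n\preceq2B_n$. It remains to show that $\operatorname{tr}B_n\le2\gamma^2$.

Put $B(g)=(A_{n-1}+g\,v\otimes v)^{1/2}$. For $g>0$ its range is fixed and contains $v$. For $0<g<g_n$ the condition in step 1 fails, so $\langle B(g)^{-1}v,v\rangle>1$ and

$$\frac{d}{dg}\operatorname{tr}B(g)=\tfrac12\langle B(g)^{-1}v,v\rangle>\tfrac12 .$$

Integrating and summing over the steps gives $w:=\sum_{s\le n}g_s\le2\operatorname{tr}B_n$. If $w=0$ then $B_n=0$. Otherwise we take $\pi_s=g_s/w$ in (8) and obtain

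$$\operatorname{tr}B_n\le\gamma\sqrt w\le\gamma\sqrt{2\operatorname{tr}B_n}.$$

Hence $\operatorname{tr}B_n\le2\gamma^2$. ■

**Proof of Proposition 1** Let $S_j$ be the signed sum of the $n_j\le2^{j-1}T$ vectors that walk $j$ receives from the first $T$ blocks. Let $\gamma_j$ be their value in (8). When walk $j$ halves a block, the block's feature average changes by $2^{1-j}\sum\varepsilon v$, summed over its pairs. Telescoping gives

$$W_T=\sum_{j\ge1}2^{1-j}S_j.\tag{9}$$

The input to walk $j$ depends only on the data and on walks with larger index. So Lemma 3 applies conditionally on that input, and Minkowski's inequality gives

$$\big(\mathbb E\|W_T\|^2\big)^{1/2}\le6\sum_j2^{1-j}\big(\mathbb E\gamma_j^2\big)^{1/2}.\tag{10}$$

To bound $\gamma_j$, let $(y_s,y_s')$ be the pairs seen by walk $j$, and fix $\pi$. Let $q$ be the distribution that picks pair $s$ with probability $\pi_s$ and then one of its two points uniformly. By the law of total variance, $\sum_s\pi_sv_s\otimes v_s\preceq C_q$. The left side has rank at most $n_j$. The trace of its square root is therefore at most

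$$\sum_{i\le n_j}\sqrt{\lambda_i}\le\sum_{i\le T}\sqrt{\lambda_i}+\Big(n_j\sum_{i>T}\lambda_i\Big)^{1/2}\le2^{(j-1)/2}\Lambda_T(q).$$

Thus $\gamma_j\le2^{(j-1)/2}\Gamma_T(D)$ always. Since $6/(1-2^{-1/2})<21$, inequality (6) follows from (10).

For the other two claims, use (9) and Lemma 3 to write $W_T=\sum_ac_aG_a$, with $c_a\ge0$ and $\sum_ac_a\le6$. Given the input to its own walk, each $G_a$ is centered Gaussian with a covariance $\Sigma_a\preceq2R^2I$. Convexity of the exponential now gives (7).

We have also shown that $\sum_ac_a\sqrt{\operatorname{tr}\Sigma_a}\le21\,\Gamma_T(D)$. For $\theta\ge0$, Gaussian concentration gives $\mathbb E\exp\big(\theta(\|G_a\|-\sqrt{\operatorname{tr}\Sigma_a})\big)\le e^{\theta^2R^2}$. By convexity again,

$$\mathbb E\exp\big(\theta(\|W_T\|-21\,\Gamma_T(D))\big)\le e^{36\theta^2R^2}.$$

Markov's inequality gives the tail bound. ■

### 2.3 Optimality

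Fix a distribution $p$ and an even block size $M$. Draw $X_1,X_1',X_2,X_2',\dots$ independently from $p$, and let block $t$ consist of $M/2$ copies each of $X_t$ and $X_t'$. For $M=2$ this is an iid stream.

**Proposition 4** *There is a universal $c>0$ such that, for every bounded kernel, every $p$ and every $T$, this input satisfies*

$$\mathbb E\ \min_{x_1,\dots,x_T}\ \frac1T\sum_{t=1}^T(t\,\mathcal E_t)^2\ \ge\ c\,\Lambda_T(p)^2.\tag{11}$$

*The minimum is over all selections of one point from each block.*

The minimum is inside the expectation, so the bound covers rules with full foresight and unlimited computation. The proof uses the following fact: if independent vectors spread their variance over many more directions than there are vectors, then no choice of signs cancels much. No tail assumption is required.

**Lemma 5** *Let $Z_1,\dots,Z_T$ be independent vectors in a separable Hilbert space. Suppose $Q=\sum_t\mathbb EZ_t\otimes Z_t$ has operator norm at most $m$ and finite trace $\tau\ge1100\,Tm$. Then*

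$$\mathbb E\min_{\varepsilon\in\{\pm1\}^T}\Big\|\sum_t\varepsilon_tZ_t\Big\|^2\ge\frac\tau2 .$$

**Proof** By Cauchy–Schwarz, $\sum_t\mathbb E|\langle\theta,Z_t\rangle|\le\sqrt{Tm}\,\|\theta\|$ for every fixed $\theta$. Let $\sigma_t$ be independent uniform signs. For any bounded set $\Theta$ and index set $J$, symmetrization and the contraction principle [Ledoux and Talagrand, 1991] then give

$$\mathbb E\sup_{\theta\in\Theta}\sum_{t\in J}|\langle\theta,Z_t\rangle|\le\sqrt{Tm}\,\sup_{\theta\in\Theta}\|\theta\|+2\,\mathbb E\sup_{\theta\in\Theta}\Big\langle\theta,\sum_{t\in J}\sigma_tZ_t\Big\rangle.\tag{12}$$

Fix a partition $I\cup J$ of the indices, and write $S_I(\varepsilon)=\sum_{s\in I}\varepsilon_sZ_s$. Applying (12) to the unit ball and the index set $I$ gives

$$\mathbb E\max_\varepsilon\|S_I(\varepsilon)\|\le\sqrt{Tm}+2\sqrt\tau .$$

Now condition on $(Z_s)_{s\in I}$ and apply (12) to $\Theta=\{S_I(\varepsilon)\}$ and the index set $J$. After averaging, the last term of (12) is

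$$2\sum_{s\in I}\mathbb E\Big|\Big\langle Z_s,\sum_{t\in J}\sigma_tZ_t\Big\rangle\Big|\le2\sqrt m\sum_{s\in I}\mathbb E\|Z_s\|\le2\sqrt{Tm\tau}.$$

Together these estimates yield

$$\mathbb E\max_\varepsilon|\langle S_I(\varepsilon),S_J(\varepsilon)\rangle|\le Tm+4\sqrt{Tm\tau}.$$

For a uniformly random partition, $\sum_{s\ne t}\varepsilon_s\varepsilon_t\langle Z_s,Z_t\rangle=4\,\mathbb E_I\langle S_I(\varepsilon),S_J(\varepsilon)\rangle$. The diagonal terms do not depend on $\varepsilon$ and have total mean $\tau$. So the expected minimum is at least $\tau-4Tm-16\sqrt{Tm\tau}$, which is at least $\tau/2$. ■

**Proof of Proposition 4** Put $V_t=\frac12(\phi(X_t)-\phi(X_t'))$, so that $\mathbb EV_t\otimes V_t=\frac12C_p$. A selection amounts to a choice of signs, with $W_t=\sum_{s\le t}\varepsilon_sV_s$. We may assume $\Lambda_T(p)>0$. Set

$$b_i=\frac{\sqrt{\lambda_i}}{\pi\sqrt2},\qquad L=\frac{\Lambda_T(p)}{\pi\sqrt2},\qquad K=8800,\qquad\beta=\frac LK .$$

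Suppose first that $b_1>\beta$. Since $\|V_t\|^2\le2\|W_t\|^2+2\|W_{t-1}\|^2$, every selection has $\sum_t\|W_t\|^2\ge\frac14\sum_t\|V_t\|^2$. The left side of (11) is then at least $\lambda_1/8\ge\Lambda_T(p)^2/(8K^2)$.

Now suppose that $b_1\le\beta$. We treat the whole trajectory as one signed sum. Let $h_s\in\mathbb R^T$ be the indicator of $\{s,\dots,T\}$, and put $Y_s=h_s\otimes V_s\in\mathbb R^T\otimes\mathcal H$. Then

$$\sum_{t\le T}\|W_t\|^2=\Big\|\sum_s\varepsilon_sY_s\Big\|^2 .$$

The matrix $\sum_sh_sh_s^\top$ has entries $\min(t,t')$. Its eigenvalues are

$$a_j=\Big(4\sin^2\frac{(2j-1)\pi}{4T+2}\Big)^{-1}\ge\Big(\frac T{\pi j}\Big)^2,\qquad1\le j\le T.$$

Hence $\sum_s\mathbb EY_s\otimes Y_s$ has eigenvalues $a_j\lambda_i/2\ge(Tb_i/j)^2$.

Let $P$ be the contraction, diagonal in this eigenbasis, that lowers every eigenvalue above $\beta^2$ to $\beta^2$ and leaves the others unchanged. We apply Lemma 5 to $Z_s=PY_s$ with $m=\beta^2$. The trace satisfies

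$$\tau\ge\sum_i\sum_{j\le T}\min\Big\{\beta^2,\frac{T^2b_i^2}{j^2}\Big\}\ge\frac T2\,\Psi,\qquad\Psi:=\sum_i\min\{\beta b_i,\,Tb_i^2\}.\tag{13}$$

To see the second inequality, call $i$ *large* if $Tb_i\ge\beta$ and *small* otherwise. For small $i$, keep only the term $j=1$. For large $i$, keep the terms $j\le\lfloor Tb_i/\beta\rfloor$. There are at least $Tb_i/(2\beta)$ of them, and at most $T$ because $b_i\le\beta$.

Next we compare $\Psi$ with $L=\sum_{i\le T}b_i+(T\sum_{i>T}b_i^2)^{1/2}$. By the definition of $\Psi$,

$$\sum_{\text{large}}b_i\le\frac\Psi\beta,\qquad T\sum_{\text{small}}b_i^2\le\Psi .$$

The small indices therefore contribute at most $\sqrt\Psi$ to each term of $L$. The large ones contribute at most $\Psi/\beta$ to each. For the second term this uses the fact that a large index $i>T$ has $Tb_i\le\sum_{\text{large}}b_l$.

Thus $L\le2\Psi/\beta+2\sqrt\Psi$. It follows that $\Psi\ge\min\{\beta L/4,\,L^2/16\}=K\beta^2/4$. By (13), $\tau\ge TK\beta^2/8=1100\,Tm$, so Lemma 5 applies. Since $P$ is a contraction, the left side of (11) is at least

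$$\frac{\tau}{2T}\ge\frac{K\beta^2}{16}=\frac{\Lambda_T(p)^2}{32\pi^2K}.$$

In both cases (11) holds with $c=1/(8K^2)$. ■

We can now state the optimal rate. For a fixed block size $M=2^r\ge2$, define

$$\mathcal R_T=\inf_{\text{rules}}\ \sup_{\text{inputs in }\mathcal X}\ \max_{t\le T}\ t\,\big(\mathbb E\,\mathcal E_t^2\big)^{1/2}.$$

**Corollary 6** *For every bounded kernel, every $T$ and every such $M$,*

$$\sqrt c\ \Gamma_T(\mathcal X)\le\mathcal R_T\le32\,\Gamma_T(\mathcal X).$$

*This holds whether the infimum is over online rules or over all rules. In particular, a rule with root-mean-square error $\mathcal O(1/T)$, uniformly over inputs, exists if and only if*

$$\sup_q\sum_i\sqrt{\lambda_i(q)}<\infty .$$

**Proof** The upper bound follows from (6) and (2). The lower bound follows from (11) by taking the supremum over finitely supported $p$. For such $p$ we have $\Lambda_T(p)=\operatorname{tr}C_p^{1/2}$ once $T$ is large. With (2), this shows that $\Gamma_T(\mathcal X)$ is bounded in $T$ exactly under the stated condition. ■

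Spectral thinning does not use $\mathcal X$, so Corollary 6 applies to all subsets of $\mathcal X$ at once. If the data lie on an unknown manifold or in a few clusters, the same algorithm is minimax optimal for that set.

## 3 APPLICATIONS

We now use iid input to build an infinite sequence of super-samples for a distribution $p$. We then evaluate the bounds for standard kernels.

### 3.1 Matching a Distribution

For a fixed target we can replace the supremum in $\Gamma_T$ by a quantity that depends on $p$. Consider measurable decompositions

$$\phi(x)-\mu_p=Au(x)+b(x),\qquad\|u(x)\|\le1,$$

where $A$ is a Hilbert–Schmidt operator. Define

$$\Delta_T(p)=\inf\Big\{\|A\|_{\mathrm{HS}}+\big(T\,\mathbb E_p\|b\|^2\big)^{1/2}\Big\},$$

and write $\hat\mu_T=\frac1T\sum_{t\le T}\phi(x_t)$.

**Proposition 7** *Run spectral thinning on iid samples from $p$. Then each $x_t$ has law $p$, and $(\mathbb E\,\mathcal E_T^2)^{1/2}\le21\Delta_T(p)/T$. If $\sum_t1/M_t\le1$, then for all $T$ and all $f\in\mathcal H$,*

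$$\big(\mathbb E\|\hat\mu_T-\mu_p\|^2\big)^{1/2}\le\frac1T\min\Big\{22\Delta_T(p),\ 21\big(\mathbb E\,\Gamma_T(D)^2\big)^{1/2}+R\Big\},$$

$$\big(\mathbb E\langle f,\hat\mu_T-\mu_p\rangle^2\big)^{1/2}\le\frac{10R\|f\|}T .$$

One can take $M_t$ of order $t\log^2(t+1)$, and we do so below. The first $T$ super-samples then use $\mathcal O(T^2\log^2T)$ draws.

**Proof** Given its input, a walk keeps each member of a pair with probability $\frac12$. By induction, every point at every stage has law $p$.

The trace in (8) is the nuclear norm of the operator with columns $\sqrt{\pi_s}\,v_s$. Applying a decomposition to both members of each pair gives $v_s=Au_s+b_s$, with $\|u_s\|\le1$ and $\mathbb E\|b_s\|^2\le\mathbb E_p\|b\|^2$.

The operator with columns $\sqrt{\pi_s}\,u_s$ has Hilbert–Schmidt norm at most 1. Its product with $A$ therefore has nuclear norm at most $\|A\|_{\mathrm{HS}}$. The remainder has nuclear norm at most $\sum_s\sqrt{\pi_s}\|b_s\|\le(\sum_s\|b_s\|^2)^{1/2}$. Hence $(\mathbb E\gamma_j^2)^{1/2}\le2^{(j-1)/2}\Delta_T(p)$, and (10) gives the bound on $\mathcal E_T$.

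Finally, $T(\hat\mu_T-\mu_p)=W_T+\sum_{t\le T}(m_t-\mu_p)$. The last sum has mean square norm at most $\operatorname{tr}C_p\le\min\{R^2,\Delta_T(p)^2\}$. Combine this with the bound just proved, with (6), and with the estimate $\mathbb E\langle f,W_T\rangle^2\le72R^2\|f\|^2$ that follows from (7). ■

Let $f_i$ be the unit eigenvectors of $C_p$. For $\lambda_i>0$, let $e_i(x)=\langle f_i,\phi(x)-\mu_p\rangle/\sqrt{\lambda_i}$ be the corresponding eigenfunctions.

**Corollary 8** *For every bounded kernel and every $p$,*

$$\Delta_T(p)^2\le5\sum_i\min\{R^2,T\lambda_i\}.\tag{14}$$

*If $|e_i|\le\kappa$ for all $i$, then $\Delta_T(p)\le\kappa\Lambda_T(p)$. In that case Proposition 4 is sharp for $p$ itself, up to a factor depending only on $\kappa$.*

**Proof** For (14), let $n$ be the number of eigenvalues above $R^2/T$, and let $\Pi$ project onto their eigenvectors. Take $A=2R\,\Pi$ and $u=\Pi(\phi-\mu_p)/(2R)$. Then $\Delta_T(p)\le2R\sqrt n+(T\sum_{i>n}\lambda_i)^{1/2}$, and Cauchy–Schwarz gives (14).

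For the second claim put $S=\sum_{i\le T}\sqrt{\lambda_i}$ and take

$$A=\kappa\sqrt S\sum_{i\le T}\lambda_i^{1/4}f_i\otimes f_i,\qquad u(x)=\frac1{\kappa\sqrt S}\sum_{i\le T}\lambda_i^{1/4}e_i(x)f_i .$$

Then $\|u\|\le1$, $\|A\|_{\mathrm{HS}}=\kappa S$ and $\mathbb E_p\|b\|^2=\sum_{i>T}\lambda_i$. Since $\kappa\ge1$, the claim follows. ■

Bound (14) is the best one that can be deduced from the decay of the eigenvalues. This remains true if the points are chosen freely and $T$ is known in advance.

**Proposition 9** *Let $\ell_1\ge\ell_2\ge\dots\ge0$ have sum at most 1, and fix $T$. There is a kernel with $R=1$ and a distribution $p$ with $\lambda_i\le\ell_i$ for all $i$, such that every choice of $T$ points satisfies*

$$T^2\|\hat\mu_T-\mu_p\|^2\ge\frac1{12}\sum_i\min\{1,T\ell_i\}.$$

**Proof** Since $\ell_i\le1/i$, the sum equals $H+T\rho$, where $H=\sum_{i\le T}\min\{1,T\ell_i\}$ and $\rho=\sum_{i>T}\ell_i$. Let $(o_i)$ be orthonormal. In both cases below, $C_p\preceq\mathbb E_p\,\phi\otimes\phi$ gives $\lambda_i\le\ell_i$.

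If $T\rho\le2H$, take $\mathcal X=\{0,\dots,T\}$ with $\phi(0)=0$ and $\phi(i)=\alpha_io_i$, where $\alpha_i^2=\min\{1,2T\ell_i\}$. Give each $i\ge1$ mass $1/(2T)$. Coordinate $i$ of $T\mu_p$ is $\alpha_i/2$, while that of $T\hat\mu_T$ is an integer multiple of $\alpha_i$. The left side is thus at least $H/4\ge(H+T\rho)/12$.

Otherwise $T\rho>2H\ge2T^2\ell_T$. Take $\mathcal X=\{i:i>T\}$ with $\phi(i)=\sqrt\rho\,o_i$ and masses $\ell_i/\rho<1/(2T)$. A point chosen $n_i\ge1$ times contributes at least $\rho n_i^2/4$. The left side is thus at least $T\rho/4\ge(H+T\rho)/6$. ■

### 3.2 Sobolev and Gaussian Kernels

**Corollary 10** *Let $\mathcal H$ be norm-equivalent to $H^s([0,1]^d)$ with $s>d/2$, as for the Matérn kernels. For $T\ge2$,*

$$\frac{\Gamma_T([0,1]^d)}T\asymp\begin{cases}T^{-s/d},&s<d,\\ T^{-1}\log T,&s=d,\\ T^{-1},&s>d.\end{cases}$$

*For every $p$ on the cube, the sequence of Proposition 7 has root-mean-square error at most of this order.*

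**Proof** Piecewise polynomial approximation gives linear maps $L_n$ of rank at most $n$ with $\|f-L_nf\|_\infty\le Cn^{1/2-s/d}\|f\|$. So every $\phi(x)$ lies within $Cn^{1/2-s/d}$ of the space $(\ker L_n)^\perp$, which has dimension at most $n$.

For every $q$, the eigenvalues of $\mathbb E_q\,\phi\otimes\phi$ beyond the $n$-th therefore sum to at most $C^2n^{1-2s/d}$. Hence these eigenvalues, and those of $C_q$, are $\mathcal O(i^{-2s/d})$ uniformly in $q$. Substituting in (1) gives the upper bound.

For the uniform distribution, $\lambda_i\asymp i^{-2s/d}$. Since $\phi$ is continuous, its covariance is a trace-norm limit of covariances of finitely supported distributions. This gives the lower bound. ■

For $s<d$ and uniform $p$, no $T$-point quadrature rule has worst-case error of smaller order than $T^{-s/d}$, even with arbitrary weights [Novak, 1988]. A bound based only on approximate rank, such as (14), would give the polynomially slower rate $T^{-1+d/(4s)}$.

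**Corollary 11** *Let $k$ be a Gaussian kernel on $\mathbb R^d$. The sequence of Proposition 7 has root-mean-square error $\mathcal O(1/T)$ if $p$ has bounded support. The error is $\mathcal O((\log T)^{d/4}/T)$ if $p$ is sub-Gaussian, for example a finite Gaussian mixture.*

**Proof** Restriction to a unit cube maps $\mathcal H$ boundedly into $H^{d+1}$, with the same constant for every cube. The previous proof then gives $\operatorname{tr}(\mathbb E_q\,\phi\otimes\phi)^{1/2}\le C$ for every $q$ supported in one cube.

The trace of the square root is subadditive on positive operators. If $q$ puts masses $w_1,\dots,w_n$ on $n$ cubes, it follows that $\operatorname{tr}C_q^{1/2}\le C\sum_a\sqrt{w_a}\le C\sqrt n$. By (2), $\Gamma_T(D)^2$ is at most a constant times the number of lattice cubes that meet $D$.

This number is bounded if $p$ has bounded support. For sub-Gaussian $p$ its mean is $\mathcal O((\log T)^{d/2})$, because $D$ consists of polynomially many draws. Proposition 7 completes the proof. ■

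## 4 DISCUSSION

For super-samples taken from a stream, the $\mathcal O(1/T)$ rate sought in kernel herding has two precise forms. For each fixed function it is attainable with every bounded kernel. Uniformly over the unit ball, the optimal rate is $\Gamma_T/T$, and this is $\mathcal O(1/T)$ exactly when the square roots of the eigenvalues have uniformly bounded sums. Knowing the future of the stream gains at most a constant factor in the worst case.

Chen et al. [2010] closed by asking for better kernels with which to generate samples, and for ways around the convolution with the target. Step 1 addresses both requests for the unit ball of $\mathcal H$. It learns the kernel $\langle\phi(x),\Sigma_n^{-1}\phi(x')\rangle$ from the samples alone, and by Corollary 6 no other choice improves the worst-case order.

The results have limits. They do not give the rate of the deterministic argmax rule. Proposition 4 concerns rules that keep one point per block and are judged along the whole sequence, and a rule judged at one known horizon can do better. For example, the kernel $\min(x,x')$ on $[0,1]$ has $\Gamma_T\asymp\log T$, yet with $M=2$ the total unimodularity of interval matrices gives an offline selection with $\|W_T\|=\mathcal O(1)$. For freely chosen points, our optimality claims are Proposition 9 and the Sobolev range $s<d$.

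Finally, each step of the walk involves a one-dimensional search over square roots of a growing matrix. It would be useful to know whether the same rate can be reached in nearly linear time.
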